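# The Least a Model Edit Can Leak: An Exact Formula and a Sharp Threshold for Subject Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Locate-then-edit methods write $N$ facts into a weight matrix by mapping their keys to prescribed residuals. The update exposes the span of the keys. The subspace camouflage defense disguises this span while keeping the update's action on the keys. We determine what any defense with this property can achieve when keys and residuals are independent Gaussian vectors.

First, we compute the least mutual information between the keys and an update that performs the edit exactly. The formula holds in finite dimensions and is close to $\frac{N(N+1)}4\log(1+d_{\rm out}/d_{\rm in})$ when $N\ll d_{\rm in}$. A closed-form defense, *Wishart completion*, attains it.

Second, we show that subject inference among $M$ candidates has a sharp threshold at $N=4\log M/\log(1+d_{\rm out}/d_{\rm in})$. Above it, one attack recovers the entire batch from every exact editor that does not read the candidate pool. Below it, Wishart completion prevents the recovery of even one subject.

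Finally, an editor that reads the pool can hide the batch among order $d_{\rm in}^2/N$ candidates, up to one logarithm, and no more.

## 1 Introduction

Locate-then-edit methods (Meng et al., 2022; 2023) change a language model by adding a matrix to one of its feed-forward layers. Sun et al. (2026) showed that this matrix reveals the span of the edited keys. Their KSTER attack tests candidate subjects against that span. Their defense, subspace camouflage, replaces the update by one that acts identically on the edited keys and has a different row space. They prove that almost every key matrix is consistent with the camouflaged update for some choice of residuals.

Consistency is a weak guarantee, because the residuals needed to explain a false key matrix may be very improbable. Camouflage is also only one of many ways to extend an update beyond the edited keys. This raises a question: *if a defense must preserve the edit and is otherwise unrestricted, how much must it still reveal?*

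One might expect the answer to be nothing, since the defender can fill every unedited direction with noise. Over a finite field this works perfectly. Over the reals we find that the span of the keys can be hidden completely, but the inner products between keys leave a trace in every exact update. A batch has about $N^2/2$ inner products, while naming its subjects takes only about $N\log M$ nats. A large batch therefore identifies itself.

For independent Gaussian keys and residuals, we prove the following.

- **Minimum leakage.** We compute the least leakage of an exact edit and give a defense that attains it (Theorem 4.1). It is of order $N^2$, compared with $\Omega(Nd_{\rm in})$ for subspace camouflage of any fixed strength.
- **A sharp threshold.** We find the batch size at which subject inference changes from impossible under the best defense to exact under every defense that ignores the pool (Theorems 4.2 and 5.1).
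- **The limit of decoys.** We determine, up to a factor $\log d_{\rm in}$, how many candidates a batch can hide among (Theorem 5.3).
- **Regularized edits.** We find the least leakage, to leading order, when the defense must reproduce the action of MEMIT (Theorem 5.4).

## 2 Related Work

The closest work is Sun et al. (2026), whose white-box attacker, candidate pool and defense constraint we adopt. Youssef et al. (2026) trace and reverse edits from the edited weights. Paladini et al. (2026) extract edits without a pool, and Baser et al. (2026) recover pre-edit answers through prompts. These attacks concern particular editors. We know of no earlier bound on what all editors must reveal about their keys.

Brown et al. (2021) and Attias et al. (2024) show that accuracy on fresh data can force memorization, and Nikolaou (2026) bounds what interpolators store about their labels. In our problem the secret is the inputs, and nothing is required on fresh data. It is the real analogue of an oblivious key-value store (Garimella et al., 2021), which has zero leakage over a finite field.

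We borrow several tools. Our lower bound is the information of a conjugate experiment in the sense of Lindley (1956). The matching defense uses the two Wishart-mixture representations of the matrix $t$ distribution (Dickey, 1967; Dawid, 1981). The hiding proof uses the planting argument found in work on planted subgraphs (Mossel et al., 2023). The decoy construction is a block version of ellipsoid fitting, and it perturbs the identity as in Kane and Diakonikolas (2023).

## 3 Preliminaries

### 3.1 Model Editing

Write $d=d_{\rm in}$ and $p=d_{\rm out}$. A batch consists of keys $K\in\mathbb R^{d\times N}$ and residuals $R\in\mathbb R^{p\times N}$, with $N<d$.

**Assumption 3.1.** All keys and residuals are independent centered Gaussian vectors. Keys have covariance $C_0$ and residuals have covariance $\Sigma_0$. Both covariances are public and invertible.

Replacing the update $\Delta W$ by $\Delta=\Sigma_0^{-1/2}\Delta W C_0^{1/2}$ loses no information. We therefore take $K$ and $R$ to have i.i.d. standard normal entries.

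An *exact editor* is any randomized algorithm whose output satisfies $\Delta K=R$. Its rank, norm and running time are unrestricted. ROME and its batch version EMMET (Gupta et al., 2024) output $RK^+$, where $K^+$ is the pseudoinverse. They are exact, and so are their camouflaged versions. MEMIT is treated in §5.3.

We write $\mathcal W_n(m,\Sigma)$ for the $n\times n$ Wishart law with $m$ degrees of freedom, omitting $\Sigma$ when it is $I$. The multivariate gamma function is $\Gamma_n$, the digamma function is $\psi$, and $\|\cdot\|$ is the operator norm. Logarithms are natural.

### 3.2 Threat Model

The attacker sees $\Delta$ and knows $N$, but does not see $R$. The *leakage* of an editor is the mutual information $I(K;\Delta)$.

For subject inference, the attacker also holds a pool of $M$ independent standard Gaussian keys. The edited set $S$ is a uniformly random $N$-subset of the pool, and $K=K_S$. An editor is *pool-blind* if it uses only $K$, $R$ and independent randomness, such as decoys from outside the pool. It is *pool-aware* if it may also read the pool. The *recall* of a list is the fraction of $S$ that it contains.

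All asymptotic statements refer to the regime
$$N\to\infty,\qquad N/d\to0,\qquad p/d\to\rho\in(0,\infty).$$
We put $c=\frac14\log(1+\rho)$.

## 4 The Gram Attack

### 4.1 What Every Exact Edit Reveals

Write $K=UG^{1/2}$, where $G=K^\top K$ and $U$ has orthonormal columns. The frame $U$ and the Gram matrix $G$ are independent. Every exact editor satisfies
$$\Delta U=RG^{-1/2}.$$
The rows of this matrix are $p$ Gaussian samples with precision matrix $G$. No exact editor can change what these samples say about $G$. The next theorem shows that nothing else needs to leak.

**Theorem 4.1 (Minimum leakage).** For all $1\le N<d$ and $p\ge1$, the minimum of $I(K;\Delta)$ over exact editors is
$$L_N=\sum_{j=1}^N\int_{d/2}^{(d+p)/2}\Big[a\,\psi'\Big(a-\frac{j-1}2\Big)-1\Big]\,da .$$
Algorithm 2 attains it, and its output is independent of $U$. Moreover,
$$\frac{N(N+1)}4\log\Big(1+\frac pd\Big)\le L_N\le\frac{N(N+1)}4\log\Big(1+\frac p{d-N}\Big).$$

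The proof is in Appendix B. For the layer dimensions of Llama3-8B ($d=14336$, $p=4096$) and $N=100$, the minimum lies between 634 and 639 nats.

### 4.2 Subject Inference against an Unknown Editor

For an $n\times n$ matrix $W\succ0$, let
$$\varphi_m(W)=\tfrac m2\log\det(W/2)-\tfrac12\operatorname{tr}W-\log\Gamma_n(m/2).$$
For a set $A$ of candidates, define
$$G_A=K_A^\top K_A,\qquad T_A=K_A^\top(I+\Delta^\top\Delta)K_A,\qquad D_A=\frac{\det T_A}{\det G_A}.$$
The *score* of $A$ is
$$s(A)=\varphi_{d+p}(T_A)-\varphi_d(G_A),$$
with $s(\emptyset)=0$ and $D_\emptyset=1$. For the true set, $T_S=G+R^\top R$. Thus $s(S)$ is the same for every exact editor.

To reject sets that overlap $S$, we also score what an $N$-set $S'$ adds to a subset $A$:
$$s(S'\mid A)=s(S')-s(A)+\tfrac12\big(N\log D_A-|A|\log D_{S'}\big).$$

> **Algorithm 1: The Gram attack.**
> 1. Set $\theta=(cN+\log M)/2$.
> 2. Accept an $N$-set $S'$ if $s(S'\mid A)\ge\theta\,|S'\setminus A|$ for every $A\subsetneq S'$.
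> 3. Return the accepted set if it is unique.

**Theorem 4.2 (Recovery above the threshold).** Fix $\varepsilon>0$ and suppose that
$$N\ge(1+\varepsilon)\frac{4\log M}{\log(1+\rho)}.$$
Then Algorithm 1 returns $S$ with probability $1-o(1)$, uniformly over all pool-blind exact editors.

The proof is in Appendix C.

## 5 Defense Strategy: Wishart Completion

### 5.1 The Optimal Completion

Once $G$ is averaged out, $RG^{-1/2}$ has a matrix $t$ distribution. This distribution has a second description: the columns are i.i.d. Gaussian given a hidden precision matrix $\Omega$. Our defense draws $\Omega$ from its posterior and generates the remaining $d-N$ directions in the same way.

> **Algorithm 2: Wishart completion.**
> 1. Compute $G=K^\top K$, $U=KG^{-1/2}$ and $Y=RG^{-1/2}$.
> 2. Draw $\Omega\sim\mathcal W_p\big(d+p,(I+YY^\top)^{-1}\big)$ and a standard Gaussian $Z\in\mathbb R^{p\times d}$.
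> 3. Return $\Delta=YU^\top+\Omega^{-1/2}Z(I-UU^\top)$.

**Theorem 5.1 (Hiding below the threshold).** Fix $\varepsilon>0$ and suppose that
$$N\le(1-\varepsilon)\frac{4\log M}{\log(1+\rho)}.$$
Under Algorithm 2, a candidate named by any attacker belongs to $S$ with probability $o(1)$. In particular, every list of $N$ candidates has expected recall $o(1)$.

The proof is in Appendix C. For the Llama3-8B dimensions, the threshold formula gives about 120 for $M=2000$ and about 260 for $M=10^7$.

**Remark 5.2 (Comparison with camouflage).** Take $C_0=I$, independent Gaussian decoys and a fixed camouflage strength $\alpha$. Let $\Pi$ project onto the row space of the camouflaged update. That space contains $k_i+(\alpha+o(1))k_i^{\rm decoy}$, so
$$\mathbb E\|\Pi K\|_F^2\ge(1-o(1))\frac{Nd}{1+\alpha^2}.$$
A fixed rank-$N$ projection has $\mathbb E\exp(\|\Pi K\|_F^2/4)=2^{N^2/2}$. The Donsker–Varadhan inequality therefore gives leakage at least $(1-o(1))Nd/(4+4\alpha^2)$, which exceeds $L_N$ by a factor of order $d/N$.

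The price of Algorithm 2 is a larger update. Every exact editor has $\Delta UU^\top=RK^+$. If its output is independent of the key span, it follows that $\mathbb E\|\Delta\|_F^2=(d/N)\,\mathbb E\|RK^+\|_F^2$.

### 5.2 Decoys from the Candidate Pool

A pool-aware editor can make false batches look edited. Assigning them independent residuals works for at most $d$ keys in total. A much larger crowd is possible, because a decoy batch needs only a plausible Gram matrix of residuals.

**Theorem 5.3 (The limit of decoys).** For each $\delta\in(0,1)$ there is $C=C(\delta,\rho)\ge1$ such that the following hold when $N\ge C\log M$.

(a) One attack returns at most $Cd^2/N$ candidates and has recall at least $1-\delta$, with probability $1-o(1)$, against every pool-aware exact editor.

(b) Let $B$ be a positive integer with $BN\le M$ and $BN=o\big(d^2/(N\log d)\big)$. Against some pool-aware exact editor, every attack that lists $\ell$ candidates has expected recall at most $\ell/(BN)+o(1)$.

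The proof is in Appendix D. The list size in (a) does not depend on $M$.

### 5.3 Extension to MEMIT

With covariance $\tau C_0$, the MEMIT update satisfies
$$\Delta K=RG(\tau I+G)^{-1}.\tag{1}$$
Subspace camouflage preserves (1).

**Theorem 5.4 (Minimum leakage for MEMIT).** Let $\tau\ge0$, possibly depending on $d$, and put $\kappa=(d-\tau)/(d+\tau)$. Over all editors satisfying (1),
$$\inf I(K;\Delta)=\frac{N^2}4\big(\log(1+\kappa^2\rho)+o(1)\big).$$

The proof is in Appendix E. The leading term vanishes at $\tau=d$. MEMIT's published setting for GPT-J has $\tau=15000$ and $d=16384$, so $\kappa\approx0.04$. In our model, that setting permits far less leakage than an exact edit.

**Remark 5.5 (Exactness matters).** The update $\Delta=(RU^\top+Z(I-UU^\top))/\sqrt d$ has i.i.d. Gaussian entries given $K$, so it leaks nothing. It gives $\Delta K=R(G/d)^{1/2}$. Its relative mean squared error is at most $\mathbb E\|G/d-I\|_F^2/N=(N+1)/d$. The obstacle to perfect hiding is thus the requirement that a defense leave the action on the edited keys unchanged.

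## 6 Conclusion

An exact batch edit can conceal the span of its keys, but it must leak about $\frac12\log(1+d_{\rm out}/d_{\rm in})$ nats for each pair of keys. This determines a sharp batch-size threshold for subject recovery. Beyond the threshold, a defender must either place decoys in the attacker's pool, with the limit given by Theorem 5.3, or relax the edit.

## Impact Statement

These results may help developers assess privacy claims for edited models. The attacks use exhaustive search and are not practical tools. A defense that conceals legitimate edits could also conceal malicious ones from auditors.

## A Limitation

Our results concern one layer under Assumption 3.1, and we report no experiments. Real keys are not Gaussian, and related subjects may have related residuals. The recovery and decoy theorems are asymptotic and are proved only for exact edits. We do not know whether an efficient attack reaches the threshold. A factor $\log d$ separates the two parts of Theorem 5.3.

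## B Theoretical Guarantees for Minimum Leakage

### B.1 Preliminaries

The Wishart normalizing constant gives, for $G\sim\mathcal W_n(m)$ and $P\succ0$,
$$\mathbb E\Big[\det(G/2)^{p/2}e^{-\frac12\operatorname{tr}G(P-I)}\Big]=\frac{\Gamma_n(\frac{m+p}2)}{\Gamma_n(\frac m2)}\det P^{-(m+p)/2}.\tag{2}$$

For $|A|=n$, write $K_A=U_AG_A^{1/2}$ and $P_A=U_A^\top(I+\Delta^\top\Delta)U_A$. Then $D_A=\det P_A$ and $s(A)=g(G_A,P_A)$, where
$$g(G,P)=\tfrac{d+p}2\log\det P+\tfrac p2\log\det\tfrac G2-\tfrac12\operatorname{tr}G(P-I)+\log\frac{\Gamma_n(\frac d2)}{\Gamma_n(\frac{d+p}2)}.\tag{3}$$
By (2), for every fixed $P\succ0$,
$$\mathbb E_{G\sim\mathcal W_n(d)}\,e^{g(G,P)}=1.\tag{4}$$

A $p\times N$ matrix with i.i.d. rows $\mathcal N(0,G^{-1})$ has density
$$f(Y\mid G)=\pi^{-Np/2}\det(G/2)^{p/2}e^{-\frac12\operatorname{tr}GY^\top Y}.$$
Let $f_\nu$ be its average over $G\sim\mathcal W_N(\nu)$. By (2), $f_\nu(Y)\propto\det(I+Y^\top Y)^{-(\nu+p)/2}$, and
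$$\log\frac{f(Y\mid G)}{f_\nu(Y)}=\varphi_{\nu+p}\big(G+G^{1/2}Y^\top YG^{1/2}\big)-\varphi_\nu(G).\tag{5}$$

**Lemma B.1 (Completion).** For each integer $\nu\ge N$ there is a law $\mu_\nu$ on $\mathbb R^{p\times d}$ with the following property. Fix any frame $U$, draw $Y$ from any density $q$, and run steps 2 and 3 of Algorithm 2 with $\nu+p$ degrees of freedom. The output has density $q(\Delta U)/f_\nu(\Delta U)$ with respect to $\mu_\nu$.

*Proof.* Define $\mu_\nu$ by drawing $\Omega\sim\mathcal W_p(\nu+p-N)$ and setting $\Delta=\Omega^{-1/2}Z$. Given $\Omega$, the matrix $Y=\Delta U$ has $N$ i.i.d. columns $\mathcal N(0,\Omega^{-1})$ and is independent of $\Delta(I-UU^\top)$. The joint density of $(\Omega,Y)$ is proportional to
$$\det\Omega^{(\nu-1)/2}\exp\big(-\tfrac12\operatorname{tr}\Omega(I+YY^\top)\big).$$
Hence $\Omega\mid Y\sim\mathcal W_p(\nu+p,(I+YY^\top)^{-1})$, and $Y$ has density proportional to $\det(I+YY^\top)^{-(\nu+p)/2}$. This density is $f_\nu$, because $\det(I+YY^\top)=\det(I+Y^\top Y)$.

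Steps 2 and 3 therefore sample from $\mu_\nu$ conditioned on $\Delta U=Y$. Replacing the marginal $f_\nu$ by $q$ proves the claim. ∎

### B.2 Proof of Theorem 4.1

**Lower bound.** Let $Y=RG^{-1/2}$. Since $U$ and $G$ are independent and $\Delta U=Y$,
$$I(K;\Delta)\ge I(G;\Delta\mid U)=I(G;\Delta,U)\ge I(G;Y).$$
By (5), $I(G;Y)=\mathbb E\,s(S)$.

**Attainment.** By Lemma B.1 and (5), the output of Algorithm 2 has, given $K$, the density
$$\frac{f(\Delta U\mid G)}{f_d(\Delta U)}=e^{s(S)}\tag{6}$$
with respect to $\mu_d$. For fixed $U$, its average over $G$ is $1$. Thus $\Delta\sim\mu_d$ independently of $U$, and $I(K;\Delta)=\mathbb E\,s(S)$.

**Evaluation.** For $W\sim\mathcal W_N(2a)$,
$$\Phi(a):=\mathbb E\varphi_{2a}(W)=a\sum_{j=1}^N\psi\big(a-\tfrac{j-1}2\big)-Na-\log\Gamma_N(a).$$
Therefore $\Phi'=\sum_ju_j$, where $u_j(a)=a\psi'(a-\frac{j-1}2)-1$. Since $T_S\sim\mathcal W_N(d+p)$, we obtain
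$$\mathbb E\,s(S)=\Phi\big(\tfrac{d+p}2\big)-\Phi\big(\tfrac d2\big)=L_N.$$

The trapezoid and midpoint rules for $\psi'(x)=\sum_{k\ge0}(x+k)^{-2}$ give $\frac1x+\frac1{2x^2}\le\psi'(x)\le\frac1{x-1/2}$ for $x>\frac12$. Hence
$$\frac j{2a}\le u_j(a)\le\frac j{2a-j}.\tag{7}$$
Integrating and summing gives the stated bounds. ∎

Inequality (7) also shows that, uniformly in $j\le N$ and with $L_0=0$,
$$L_j-L_{j-1}=(2c+o(1))\,j.\tag{8}$$

## C Theoretical Guarantees for the Recovery Threshold

### C.1 Preliminaries

We use the following bound of Davidson and Szarek (2001).

**(DS)** For $m\ge n$, all singular values of an $m\times n$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$.

**Definition C.1.** Put $\eta=5\sqrt{N/d}$. A set $A$ is *balanced* if all eigenvalues of $G_A/d$ and $T_A/(d+p)$ lie in $[e^{-\eta},e^\eta]$.

Principal submatrices and Schur complements inherit these eigenvalue bounds. Let $S'$ be a balanced $N$-set, let $A\subseteq S'$ have size $n$, and put $m=N-n$. Then $\log D_A$ is within $2\eta n$ of $n\log(1+p/d)$. Likewise, $\log(D_{S'}/D_A)$ is within $2\eta m$ of $m\log(1+p/d)$. Consequently,
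$$\big|s(S'\mid A)-s(S')+s(A)\big|\le2\eta nm.\tag{9}$$

**Lemma C.2 (Scores of unedited keys).** Fix $\Delta$ and a full-rank $K_A$. If the keys of $S'\setminus A$ are independent standard Gaussian vectors, then $\mathbb E\,e^{s(S'\mid A)}=1$.

*Proof.* The case $n=0$ is (4), and $m=0$ is trivial. Otherwise write the new keys as $U_A\Xi+VJ^{1/2}$. Here $\Xi$ is an $n\times m$ standard Gaussian matrix, $V$ is a frame orthogonal to $U_A$, and $J\sim\mathcal W_m(d-n)$. These three are independent. Condition on $V$.

Compress $I+\Delta^\top\Delta$ to the frame $[U_A,V]$, and let $P_*$ be the Schur complement of its block $P_A$. Then $\det P_*=D_{S'}/D_A$ and $\det G_{S'}=\det G_A\det J$. By (3),
$$e^{s(S')-s(A)}=\frac{\Gamma_m(\frac{d-n}2)}{\Gamma_m(\frac{d+p-n}2)}\det P_*^{\frac{d+p}2}\det(J/2)^{\frac p2}\,e^{-\frac12\|\Delta(U_A\Xi+VJ^{1/2})\|_F^2}.$$
Completing the square shows that the last factor has mean
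$$D_A^{-m/2}\exp\big(-\tfrac12\operatorname{tr}J(P_*-I)\big)$$
over $\Xi$. Averaging the whole expression over $J$ by (2) leaves
$$D_A^{-m/2}\det P_*^{n/2}=D_A^{-N/2}D_{S'}^{n/2}.$$
This quantity is determined by $V$, and the last term of $s(S'\mid A)$ cancels it. ∎

**Lemma C.3 (Scores of edited keys).** Fix $\gamma\in(0,1)$. For every exact editor, the following event $\mathcal E$ has probability $1-o(1)$. The set $S$ is balanced, and every $A\subseteq S$, with $n=|A|$ and $m=N-n$, satisfies
$$|s(A)-L_n|\le\gamma nN,\qquad|s(S)-s(A)-(L_N-L_n)|\le\gamma mN.$$

*Proof.* The event depends only on $(K,R)$. Balance follows from (DS) with $t=\sqrt N$.

Order $S$ so that $A$ comes first. Let $W\sim\mathcal W_N(2a)$ be either $G_S$ or $T_S$, and let $W_j$ be its leading $j\times j$ block. By Bartlett's decomposition,
$$\varphi_{2a}(W_j)-\varphi_{2a}(W_{j-1})=a\log x_j-x_j-x_j'+\text{const}.$$
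The variables $x_j\sim\mathrm{Gamma}(a-\frac{j-1}2)$ and $x_j'\sim\mathrm{Gamma}(\frac{j-1}2)$ are all independent, with $x_1'=0$.

Up to an affine function of $t$, the log moment generating function of this increment is
$$\log\Gamma\big(a(1+t)-\tfrac{j-1}2\big)-a(1+t)\log(1+t).$$
Its second derivative is $a\,u_j(a(1+t))/(1+t)$. By (7), this is at most $4N$ when $|t|\le\frac12$ and $N\le d/4$.

A centered sum of $k$ increments thus has log moment generating function at most $2kNt^2$. Taking $t=\pm\gamma/8$, its absolute value exceeds $\gamma kN/2$ with probability at most $2e^{-\gamma^2kN/32}$. Apply this to the first $n$ and the last $m$ increments of both matrices. There are at most $N^k$ subsets of size $k$, so the total failure probability is at most
$$8\sum_{k\ge1}\big(Ne^{-\gamma^2N/32}\big)^k=o(1).\qquad∎$$

### C.2 Proof of Theorem 4.2

By hypothesis, $cN-\theta=\theta-\log M=\Omega(N)$. On $\mathcal E$, equations (8) and (9) give
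$$s(S\mid A)\ge(c-\gamma-o(1))\,mN\quad\text{for all }A\subsetneq S.$$
For small $\gamma$, the set $S$ is therefore accepted.

Now let $S'$ contain $m\ge1$ unedited subjects. Since the editor is pool-blind, their keys are independent of $(K_S,\Delta)$. Apply Lemma C.2 with $A=S'\cap S$. By Markov's inequality, $S'$ is accepted with probability at most $e^{-\theta m}$. There are at most $(NM)^m$ such sets, and $\sum_{m\ge1}(NMe^{-\theta})^m=o(1)$. ∎

### C.3 Proof of Theorem 5.1

Let $\mathcal O$ denote the observation, consisting of the pool and $\Delta$. By (6), the posterior probability of an $N$-set $S'$ is proportional to $e^{s(S')}$. The normalizer
$$\mathcal Z=\binom MN^{-1}\sum_{S'}e^{s(S')}$$
is the density of $\mathcal O$ with respect to an independent pool and $\Delta\sim\mu_d$. Hence $\Pr(\mathcal Z\le z)\le z$ for every $z>0$.

Let $\mathcal Z_1$ be the part of $\mathcal Z$ that comes from balanced sets meeting $S$. For such a set put $A=S'\cap S$ and $n=|A|\ge1$. On $\mathcal E$, equations (8) and (9) give, for large $N$,
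$$s(S')\le s(S'\mid A)+(c+2\gamma)nN.$$
A fraction at most $(N/M)^n$ of all $N$-sets contains a given $A$. Lemma C.2 therefore yields
$$\mathbb E[\mathcal Z_1\mathbf 1_{\mathcal E}]\le\beta:=\sum_{n\ge1}\Big(\frac{N^2e^{(c+2\gamma)N}}M\Big)^n.$$
Since $cN\le(1-\varepsilon)\log M$, we have $\beta\to0$ for small $\gamma$.

Draw $\hat S$ from the posterior, independently of $S$ given $\mathcal O$. The pair $(\hat S,\mathcal O)$ has the law of $(S,\mathcal O)$, so $\hat S$ is balanced with probability $1-o(1)$. Thus
$$\Pr(\hat S\cap S\ne\emptyset)\le o(1)+\Pr(\mathcal Z\le\sqrt\beta)+\frac{\mathbb E[\mathcal Z_1\mathbf 1_{\mathcal E}]}{\sqrt\beta}=o(1).$$
Finally, for any guess $i=i(\mathcal O)$,
$$\Pr(i\in S)^2\le\mathbb E\big[\Pr(i\in S\mid\mathcal O)^2\big]=\Pr(i\in S\cap\hat S)=o(1).$$
Randomized guesses follow by conditioning on their randomness. Choosing a uniform element of a list gives the recall bound. ∎

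## D Theoretical Guarantees for Decoys

Implicit constants may depend on $\rho$, and in D.1 also on $\delta$.

### D.1 Proof of Theorem 5.3(a)

Put $n=\lceil\delta N\rceil$. Call an $n$-set *suspicious* if it is balanced and its score is at least $\frac34cn^2$. The attack returns the union of a maximal family of disjoint suspicious sets.

By Lemma C.3 and (8), every $n$-subset of $S$ is suspicious with probability $1-o(1)$. By maximality, the list then misses fewer than $n$ edited subjects, so its recall is at least $1-\delta$.

It remains to bound the list size. We show that, with probability $1-o(1)$ over the pool, no matrix $\Delta$ has $B=\lceil C_1d^2/n^2\rceil$ disjoint suspicious sets, where $C_1$ is a large constant.

Fix disjoint $n$-sets $A_1,\dots,A_B$ and condition on their frames $U_b$. Their Gram matrices $G_b$ remain i.i.d. $\mathcal W_n(d)$. Let $\mathcal P$ be the set of tuples $(U_b^\top QU_b)_{b\le B}$, with $Q$ symmetric, whose eigenvalues all lie in $(1+p/d)[e^{-2\eta},e^{2\eta}]$. If all $A_b$ are balanced, then $(P_{A_b})_b\in\mathcal P$.

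The set $\mathcal P$ is convex and lies in a linear space of dimension at most $d^2$. Its diameter in the norm $\max_b\|\cdot\|$ is $O(\eta)$. For any constant $\zeta>0$, it therefore contains a $\zeta\eta$-net of size $e^{O_\zeta(d^2)}$, which depends only on the frames.

By (3), $\nabla_Pg=\frac12((d+p)P^{-1}-G)$. This has operator norm $O(\eta d)$ on $\mathcal P$ when the eigenvalues of $G/d$ lie in $[e^{-\eta},e^\eta]$. Moving to the net thus changes each score by at most
$$n\cdot O(\eta d)\cdot\zeta\eta=O(\zeta nN).$$
Choose $\zeta$ so that this is at most $cn^2/4$.

If some $\Delta$ makes all $A_b$ suspicious, then some net point has $\sum_bg(G_b,P_b)\ge cBn^2/2$. By (4), independence and Markov's inequality, this has probability at most $\exp(O(d^2)-cBn^2/2)$.

For large $C$, there are at most $M^{Bn}\le e^{cBn^2/4}$ families. For large $C_1$, the union bound tends to zero. The list then has size at most $(B-1)n\le C_1d^2/(\delta N)$. ∎

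### D.2 Proof of Theorem 5.3(b)

**Lemma D.1 (Fitting many Gram matrices).** Under the hypotheses of Theorem 5.3(b), let $K_1,\dots,K_B$ be standard Gaussian $d\times N$ matrices and let $H_1,\dots,H_B\sim\mathcal W_N(p)$, all independent. With probability $1-o(1)$, some $\Delta_0\in\mathbb R^{p\times d}$ satisfies $K_b^\top\Delta_0^\top\Delta_0K_b=H_b$ for every $b$.

We first deduce the theorem. The editor draws $B-1$ further disjoint $N$-sets uniformly and inserts $S$ among them at a uniform position $b^*$. It sets $H_{b^*}=R^\top R$ and draws the other $H_b$ independently. Let $\mathcal D$ consist of the pool, the $B$ sets and the $H_b$. Then $\mathcal D$ is independent of $b^*$.

If $\Delta_0$ exists, the editor selects it as a function of $\mathcal D$. It draws $O$ uniformly among the orthogonal matrices with $O\Delta_0K_{b^*}=R$ and outputs $O\Delta_0$. Otherwise it outputs $RK^+$.

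The frame $R(R^\top R)^{-1/2}$ is uniform and independent of $(\mathcal D,b^*)$. Hence $O$ is Haar distributed given $(\mathcal D,b^*)$. When $\Delta_0$ exists, $b^*$ is therefore uniform even given $\mathcal D$ and the output. A list of size $\ell$ then contains at most $\ell/B$ edited subjects on average. ∎

We use two results from Tropp (2015, Theorems 5.1.1 and 4.1.1).

- **(T1)** Let independent positive semidefinite $m\times m$ matrices have norm at most $r$, and let their sum have mean $\succeq\mu I$. Then the sum is $\succeq\frac\mu2I$, except with probability $me^{-\mu/(8r)}$.
- **(T2)** For fixed $q\times q$ matrices $F_k$ and independent standard normal $z_k$, we have $\mathbb E\|\sum_kz_kF_k\|\le\sqrt{2w\log(2q)}$, where $w=\max(\|\sum F_kF_k^\top\|,\|\sum F_k^\top F_k\|)$.

*Proof of Lemma D.1.* If $BN\le d$, all keys are linearly independent, and we can prescribe each $\Delta_0K_b$ freely. Assume that $BN>d$. Then $N\ge\log M\ge\log d$ and $BN^2=o(d^2/\log d)$.

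**Step 1: Reduction to a linear system.** Put $q=\lfloor\min(d,p)/2\rfloor$. Let $X_b$ and $X_b'$ be the first $q$ and the next $q$ rows of $K_b$. We seek
$$\Delta_0^\top\Delta_0=\frac p{2q}\begin{pmatrix}I&F\\F^\top&I\end{pmatrix}\oplus0.$$
Such a $\Delta_0$ exists whenever $\|F\|\le1$, because $2q\le p$. The constraints hold if
$$X_b^\top FX_b'=\Xi_b:=\tfrac12\big(\tfrac{2q}pH_b-X_b^\top X_b-X_b'^\top X_b'\big).$$
Take polar decompositions $X_b=U_b|X_b|$ and $X_b'=V_b|X_b'|$. The system becomes $\mathcal AF=(\Theta_b)_b$, where
$$\mathcal AF=(U_b^\top FV_b)_b,\qquad\Theta_b=|X_b|^{-1}\Xi_b|X_b'|^{-1}.$$
The $\Theta_b$ are independent of the frames. Apply (DS) with $t=3\sqrt N$ to each block and to the concatenated blocks. With probability $1-o(1)$, all singular values of $X_b$ and $X_b'$ are of order $\sqrt d$, and
$$\max_b\|\Theta_b\|=O(\sqrt{N/d}),\qquad\Big\|\sum_bU_bU_b^\top\Big\|+\Big\|\sum_bV_bV_b^\top\Big\|=O(BN/d).\tag{10}$$

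**Step 2: The system is well conditioned.** Condition on frames $V_b$ satisfying (10). Let $x_{b,i}$ be the $i$th row of $X_b$, viewed as a column. For a tuple $\Lambda=(\Lambda_b)_b$ of $N\times N$ matrices,
$$\Big\|\sum_bX_b\Lambda_bV_b^\top\Big\|_F^2=\sum_{i=1}^q\Big\|\sum_bV_b\Lambda_b^\top x_{b,i}\Big\|^2.$$
Replace $x_{b,i}$ by zero when its norm exceeds $5\sqrt N$. Except with probability $Bqe^{-8N}=o(1)$, this changes nothing.

The truncated vectors are independent and centered, with covariance $\succeq I/2$. The right side is thus a sum of $q$ independent positive semidefinite forms in $\Lambda$. Each has mean at least $\frac12\|\Lambda\|_F^2$ and norm $O(BN^2/d)$. By (T1), the sum is at least $\frac q4\|\Lambda\|_F^2$ for all $\Lambda$, except with probability
$$BN^2\exp\big(-\Omega(d^2/(BN^2))\big)=o(1).$$
Since $\sum_bX_b\Lambda_bV_b^\top=\mathcal A^*(|X_b|\Lambda_b)_b$ and $\|X_b\|^2=O(d)$, we obtain $\|(\mathcal A\mathcal A^*)^{-1}\|=O(1)$.

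**Step 3: The solution is small.** Replacing $U_b$ by $U_bO_b$, with independent Haar matrices $O_b$, preserves the law of the system. It turns the system into $\mathcal AF=(O_b\Theta_b)_b$. Fix $\mathcal A$ and the $\Theta_b$ satisfying the bounds above, and take
$$F=\mathcal A^*(\mathcal A\mathcal A^*)^{-1}(O_b\Theta_b)_b.$$

Realize $O_b$ as the polar factor of an $N\times N$ standard Gaussian matrix $Z_b$. Then $\mathbb E[Z_b\mid O_b]=\lambda O_b$, where
$$\lambda=\frac{\mathbb E\operatorname{tr}|Z_b|}N\ge\frac{(\mathbb E\|Z_b\|_F)^2}{N\,\mathbb E\|Z_b\|}=\Omega(\sqrt N).$$
By Jensen's inequality, $\mathbb E\|F\|\le\lambda^{-1}\mathbb E\|\mathcal A^*\xi\|$, where $\xi=(\mathcal A\mathcal A^*)^{-1}(Z_b\Theta_b)_b$.

The vector $\xi$ is centered Gaussian with covariance $\preceq O(N/d)I$. Adding an independent centered Gaussian vector can only increase the expected norm. Thus (T2) and (10) give
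$$\mathbb E\|F\|\le O(d^{-1/2})\,\mathbb E\Big\|\sum_bU_bZ_bV_b^\top\Big\|=O\Big(\frac{\sqrt{BN^2\log d}}d\Big)=o(1).$$
Markov's inequality completes the proof. ∎

## E Theoretical Guarantees for MEMIT

### E.1 Preliminaries

Put $v=N(N+1)/2$, $X=G/d$, $E=X-I$ and $t=\tau/d$. Then $\mathbb E\|E\|_F^2=2v/d$.

Write $O_*(x)$ for a matrix whose operator norm is $O(x)$ in every fixed $L^k$. By (DS), $E=O_*(\sqrt{N/d})$. Also $X^{-1}=O_*(1)$, by the bound
$$\Pr\Big(\|K^+\|\ge\frac{e\sqrt d}{d-N+1}\,u\Big)\le u^{-(d-N+1)}\qquad(u\ge1,\ d-N\ge4)$$
of Halko et al. (2011, Proposition 10.4). An $N\times N$ matrix that is $O_*(N/d)$ has expected squared Frobenius norm $o(v/d)$.

Under (1), $Y=\Delta U=RG^{1/2}(\tau I+G)^{-1}$. Given $K$, its rows are i.i.d. Gaussian with precision $d(1+t)^2\Pi$, where
$$\Pi=\frac{(tI+X)^2X^{-1}}{(1+t)^2}=I+\kappa E+\frac{t^2}{(1+t)^2}E^2X^{-1}.$$
Since $\|\Pi^{-1}\|\le\max(\|X\|,\|X^{-1}\|)$, we have, uniformly in $\tau$,
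$$\Pi^{\pm1}=I\pm\kappa E+O_*(N/d).\tag{11}$$
Multiplying $\Delta$ by a nonzero constant does not change its leakage, so we rescale freely.

### E.2 Proof of Theorem 5.4

**Lower bound.** Rescale so that the rows of $Y$ have precision $\Pi$. As in B.2, $I(K;\Delta)\ge h(E)-h(E\mid Y)$. Here $h$ is differential entropy on the $v$-dimensional space of symmetric matrices with the Frobenius norm.

Stam's inequality states that a $C^1$ density on $\mathbb R^v$ with finite Fisher information $\mathcal J$ has entropy at least $\frac v2\log(2\pi ev/\mathcal J)$ (Dembo et al., 1991). The log density of $E$ has gradient
$$\tfrac12\big((d-N-1)X^{-1}-dI\big)=-\tfrac d2\big(E+O_*(N/d)\big).$$
So $\mathcal J=(1+o(1))vd/2$, and $h(E)\ge\frac v2\log(4\pi e/d)-o(v)$.

By (11),
$$Y^\top Y/p-I=-\kappa E+O_*(N/d)+\Xi,$$
where $\mathbb E[\Xi\mid G]=0$ and
$$\mathbb E\|\Xi\|_F^2=\frac{\mathbb E[(\operatorname{tr}\Pi^{-1})^2+\operatorname{tr}\Pi^{-2}]}p=(1+o(1))\frac{2v}p.$$
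The estimator $-\frac{\kappa\rho}{1+\kappa^2\rho}(Y^\top Y/p-I)$ of $E$ therefore has mean squared error
$$(1+o(1))\frac{2v}{d(1+\kappa^2\rho)}.$$
Gaussians maximize entropy for a given second moment, so
$$h(E\mid Y)\le\frac v2\log\frac{4\pi e}{d(1+\kappa^2\rho)}+o(v).$$
Subtracting gives $I(K;\Delta)\ge\frac v2\log(1+\kappa^2\rho)-o(v)$.

**Upper bound.** Fix $\gamma>0$ and put $\nu=\lfloor d/(\kappa^2+\gamma)\rfloor$. Rescale so that the rows of $Y$ have precision $G'=\nu\Pi$. Complete $Y$ as in Lemma B.1 with parameter $\nu$, and undo the scaling. The result satisfies (1).

Mutual information is at most the average divergence from any fixed law. Taking the law $\mu_\nu$ and using (5),
$$I(K;\Delta)\le\mathbb E\big[\varphi_{\nu+p}(G'+H)-\varphi_\nu(G')\big],$$
where $H\sim\mathcal W_N(p)$ is independent of $G'$.

For $x>0$ we have $|x-1-\log x-\frac12(x-1)^2|\le|x-1|^3(1+1/x)$. Apply this to the eigenvalues of $W/m$, for $(W,m)=(G',\nu)$ and $(G'+H,\nu+p)$. In both cases $W/m-I=O_*(\sqrt{N/d})$ and $(W/m)^{-1}=O_*(1)$. Hence
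$$\mathbb E\varphi_m(W)=\varphi_m(mI)-\frac{\mathbb E\|W-mI\|_F^2}{4m}+O\big(N^2\sqrt{N/d}\big).$$

Put $\omega=\nu\kappa^2/d\le1$. By (11), $\mathbb E\|G'-\nu I\|_F^2=2v\nu(\omega+o(1))$. Adding the independent centered matrix $H-pI$ increases this by $2vp$. Up to $o(v)$, the quadratic terms therefore contribute
$$\frac v2\Big(\omega-\frac{\nu\omega+p}{\nu+p}\Big)\le0.$$

For the remaining terms, the inequality $\psi(x)\ge\log(x-\frac12)$ gives
$$\frac{d}{da}\varphi_{2a}(2aI)=\sum_{j=1}^N\Big[\log a-\psi\big(a-\tfrac{j-1}2\big)\Big]\le\frac v{2a-N}.$$
Integrating from $\nu/2$ to $(\nu+p)/2$ yields
$$I(K;\Delta)\le\frac v2\log\Big(1+\frac p{\nu-N}\Big)+o(v)=\frac v2\log\big(1+(\kappa^2+\gamma)\rho\big)+o(v).$$
Letting $\gamma\to0$ completes the proof. ∎
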